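# Universal consumption dynamics in forward investment-consumption games with individual market adjustments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the many-player and mean field games of dos Reis and Platonov, in which agents with power-type forward performance criteria invest, consume and compete in a Merton market with constant coefficients. If all agents share the market-risk relative consumption preference $\kappa$, equilibrium consumption rates are logistic curves. We ask which long-run behaviours become possible when $\kappa$ is individual.

Let the agents share their market coefficients, a risk tolerance above one, and a positive competition weight, however small. We prove that every diffeomorphism of a closed manifold is, up to an arbitrarily small $C^1$ error, the return map of equilibrium consumption on an attracting invariant manifold. The construction uses sufficiently many players, suitable discount rates, and at most three negative values of $\kappa$, one of them much larger in modulus than the others. In particular, the unique equilibrium is chaotic on an open set of parameters, and no autonomous system of fixed dimension describes the population averages of all such games. In a single stock market with nonnegative interest rate and competition weight at most $1/2$, the condition on risk tolerance is sharp.

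## 1 Introduction

We study the long-run behaviour of consumption in competitive portfolio games under forward performance criteria. The market has constant coefficients and the equilibrium is unique. Any persistent fluctuation of the consumption rates must therefore come from the interaction between the agents.

Portfolio games with asset specialisation and relative performance concerns were solved by Lacker and Zariphopoulou [14], and with consumption by Lacker and Soret [13]. Forward criteria [16] remove the terminal horizon from such problems, and were brought into competitive settings in [1]. Dos Reis and Platonov [6] combined forward criteria, competition and consumption. They close their model by tying the time factor $g$ of the utility from consumption to the time factor $f$ of the utility from wealth through $g=f^{1-\kappa}$. When $\kappa$ is common to all agents, each equilibrium consumption rate is monotone and explicit.

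In [6] the restriction to a common $\kappa$ is described as technical. The authors ask how to aggregate agents with different $\kappa_i$, and suggest a representative agent. Broux-Quemerais, Matoussi and Zhou [4] have since treated forward utilities with volatility. They obtain a coupled system for the $n$-player equilibrium, while their explicit mean field solution again uses a weight common to the population. To our knowledge, nobody has asked how complicated the equilibrium can be without such a restriction.

The answer belongs to a line of realisation theorems. Smale [18] embedded arbitrary dynamics in competitive systems, and Boldrin and Montrucchio [3] in optimal growth models. Both choose a nonlinear function freely, as do Fiedler and Poláčik [9] for equations with a nonlocal term. The closest result we know is that of Kozlov and Vakulenko [12], who obtain all hyperbolic dynamics in Lotka–Volterra systems. There the coupling coefficients are free, and the number of shared resources grows with the dimension of the dynamics. Our equilibrium also solves a Lotka–Volterra system, but the agents interact through just two averages. The interaction matrix is diagonal plus rank two and is determined by the $\kappa_i$ once the fundamentals are fixed.

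**Our contributions** are as follows.

(I) *Universality.* Fix common fundamentals with a positive competition weight. Suppose that risk tolerance exceeds one, or that it is below one and a certainty-equivalent growth rate is negative. Then equilibrium consumption realises a $C^1$ approximation of any diffeomorphism of a closed manifold as a return map. This holds for all large $n$ (Theorem 3.5) and in the mean field game (Theorem 4.1). The statement concerns an attracting manifold and all times, and it survives perturbation of the parameters.

(II) *Chaos and aggregation.* Under the same assumption there are robust chaotic attractors of arbitrarily high dimension. They rule out any autonomous aggregation of fixed dimension (Corollaries 5.1 and 5.2).

(III) *Sharpness.* In a single stock market with nonnegative interest rate and competition weight at most $1/2$, risk tolerance below one forces convergence in large games, for all negative $\kappa_i$ and positive discount rates (Corollary 4.2).

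The main step shows that the scalar equation $x=(h*x-1)^+$ can run a recurrent network when only the kernel $h$ is chosen. Folding a network into the time axis is a known idea. See Stelzer and Yanchuk [19], who modulate the delayed feedback externally, and [5] for threshold neurons with memory in discrete time. Our equation is autonomous, so it must also generate and stabilise its own clock.

**Organisation of the paper.** Section 2 describes the market. Sections 3 and 4 treat the finite player and mean field games. Section 5 discusses the results and Section 6 lists open questions. The main theorems are proved in Appendices A–C.

## 2 The market and relative performance concerns

We use the model of [6].

**The market.** Let $B,W^1,\dots,W^n$ be independent Brownian motions, $n\ge2$, with their augmented filtration. The interest rate is $r$. Agent $i$ trades a stock with excess return $\mu_i$, idiosyncratic volatility $\nu_i\geq0$ and common volatility $\sigma_i\geq0$, where $\Sigma_i=\nu_i^2+\sigma_i^2>0$.

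**Agents' wealth.** A strategy $(\pi^i,c^i)$ is admissible if it is progressively measurable, takes values in $\mathbb R\times(0,\infty)$, and satisfies $\mathbb E\int_0^t(|\pi^i_s|^2+|c^i_s|^2)ds<\infty$ for all $t$. Wealth evolves by
$$dX^i_t=X^i_t\big[(r-c^i_t)dt+\pi^i_t(\mu_idt+\nu_idW^i_t+\sigma_idB_t)\big],\qquad X^i_0>0 .$$

**The interaction.** Write $\bar x^{(-i)}$ and $\tilde x^{(-i)}$ for the arithmetic and geometric averages of $(x^k)_{k\ne i}$. Without the superscript, averages run over the whole population. With competition weight $\theta_i\in[0,1]$, relative wealth and relative consumption are
$$\widehat X^i=X^i/(\widetilde X^{(-i)})^{\theta_i},\qquad \hat c^i=c^i/(\tilde c^{(-i)})^{\theta_i}.$$

## 3 The finite player forward game

### 3.1 Forward criteria and equilibrium

Agent $i$ has risk tolerance $\delta_i\in(0,\infty)\setminus\{1\}$, discount rate $\rho_i\ge0$, wealth weight $\epsilon_i>0$ and consumption preference $\kappa_i\in\mathbb R$. Put $\gamma_i=1-1/\delta_i$ and $\alpha_i=\theta_i(\delta_i-1)$. For a positive, adapted, absolutely continuous process $f_i$ with $f_i(0)=1$, her criterion is
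$$Q^i_t=e^{-\rho_it}f_i(t)\frac{(\widehat X^i_t)^{\gamma_i}}{\gamma_i}+\int_0^te^{-\rho_is}\frac{f_i(s)^{1-\kappa_i}}{\epsilon_i}\frac{(\hat c^i_s\widehat X^i_s)^{\gamma_i}}{\gamma_i}\,ds .$$

**Definition 3.1 (Forward Nash equilibrium).** Admissible strategies $(\pi^i,c^i)$ and factors $f_i$ form an equilibrium if, for each $i$:

- $Q^i$ is a local martingale;
- with $f_i$ and the other strategies fixed, $Q^i$ is a local supermartingale under every admissible deviation of agent $i$ for which it is finite.

### 3.2 Best responses and the consumption system

Let $(Ax)_i=x_i+\alpha_i\bar x^{(-i)}$ and $K=\operatorname{diag}(\kappa_i)$. The certainty-equivalent growth rate of relative wealth, before consumption, is
$$\begin{aligned}R_i(\pi)={}&(1-\theta_i)r+\mu_i\pi^i-\tfrac12\Sigma_i(\pi^i)^2-\theta_i\overline{(\mu\pi-\tfrac12\Sigma\pi^2)}^{(-i)}\\&+\frac{\gamma_i}2\Big[(\nu_i\pi^i)^2+\big(\sigma_i\pi^i-\theta_i\overline{\sigma\pi}^{(-i)}\big)^2+\frac{\theta_i^2}{n-1}\overline{(\nu\pi)^2}^{(-i)}\Big].\end{aligned}$$
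The next statement puts the best response computation of [6] in vector form.

**Proposition 3.2.** Suppose that $A$ is invertible and that the linear system
$$\Sigma_i\pi^i+\alpha_i\sigma_i\overline{\sigma\pi}^{(-i)}=\delta_i\mu_i\tag{3.1}$$
has a unique solution $\pi^*$. Set $b_i=\delta_i\rho_i+(1-\delta_i)R_i(\pi^*)$ and $\beta=A^{-1}b$. An equilibrium exists if and only if
$$\frac d{dt}\log c=A^{-1}KA\,(c-\beta),\qquad (A\log c_0)_i=-\delta_i\log\epsilon_i,\tag{3.2}$$
has a solution on $[0,\infty)$. It is then unique up to null sets, with strategies $(\pi^*,c)$.

*Proof.* By Itô's formula, the drift of $Q^i$ is $e^{-\rho_it}f_i(\widehat X^i)^{\gamma_i}$ times
$$\frac1{\gamma_i}\Big(\frac{\dot f_i}{f_i}-\rho_i\Big)+R_i(\pi)+\theta_i\bar c^{(-i)}-c^i+\frac{(\hat c^i)^{\gamma_i}}{\gamma_i\epsilon_if_i^{\kappa_i}} .$$
This expression is strictly concave in $(\pi^i,c^i)$ and does not involve wealth. Definition 3.1 holds exactly when, almost everywhere, the chosen strategy maximises it and the maximum is zero. For necessity, test with constant rational portfolios and positive rational multiples of $c^i$. These conditions are (3.1) together with
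$$(A\log c)_i=-\delta_i\log\epsilon_i-\kappa_i\delta_i\log f_i,\qquad \delta_i\dot f_i/f_i=b_i-(Ac)_i .$$
Differentiating the first identity gives (3.2). Conversely, given a global solution of (3.2), define $f_i$ by the second identity. The first then follows by integration. ∎

If $K=\kappa I$, then (3.2) splits into the logistic equations of [6].

We say that the agents have *common fundamentals* if they share $(\mu,\nu,\sigma,\delta,\theta)$. Then $\alpha=\theta(\delta-1)>-1$. For $n>1+\alpha$ the matrix $A$ and the matrix of (3.1) are positive definite, and
$$(Ax)_i=\frac{n-1-\alpha}{n-1}(x_i+\alpha_n\bar x),\qquad\alpha_n=\frac{n\alpha}{n-1-\alpha},\qquad \pi^*=\frac{\delta\mu}{\Sigma+\alpha\sigma^2}.$$
Moreover $R_i(\pi^*)=R^{(n)}:=R+\frac{\gamma(\theta\nu\pi^*)^2}{2(n-1)}$, where
$$R=(1-\theta)\big(r+\mu\pi^*-\tfrac12\Sigma(\pi^*)^2\big)+\tfrac\gamma2\big(\nu^2+(1-\theta)^2\sigma^2\big)(\pi^*)^2 .$$

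Group agents with identical $(\kappa,\rho,\epsilon)$ into types $j$, with population shares $p_j$. Suppose $\kappa_j<0<\beta_j$, and put
$$\tau_j=-1/\kappa_j,\qquad \xi_j=\log(c^j/\beta_j),\qquad \phi_j=\beta_j(1-e^{\xi_j}).$$
Then (3.2) becomes, with $a=\alpha_n$,
$$\tau_j\Big(\dot\xi_j+a\sum_lp_l\dot\xi_l\Big)=\phi_j+a\sum_lp_l\phi_l .\tag{3.3}$$

**Assumption 3.3.** The fundamentals are common and $\theta>0$. Either $\delta>1$, or $\delta<1$ and $R<0$.

For example, every $\delta<1$ qualifies if $\theta=1$ and $\mu\nu\ne0$.

### 3.3 The long-run behaviour of the equilibrium

A *closed* manifold is compact, finite-dimensional and without boundary. It need not be connected. Let a $C^1$ map $\Theta$ in a Banach space $E$ restrict to a diffeomorphism of a closed $C^1$ submanifold $\mathcal S$. Define
$$\chi_\perp=\lim_{k\to\infty}\frac1k\log\sup_{p\in\mathcal S}\big\|D\Theta^k(p):E/T_p\mathcal S\to E/T_{\Theta^kp}\mathcal S\big\|,$$
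$$\chi_\parallel=\lim_{k\to\infty}\frac1k\log^+\sup_{\mathcal S}\big\|D(\Theta|_{\mathcal S})^{-k}\big\|.$$
By subadditivity both limits are infima. We call $\mathcal S$ *normally attracting* if $\chi_\perp+\chi_\parallel<0$. For an invariant manifold of a flow we use the time-one map.

**Definition 3.4.** Let $\mathcal M$ be a closed smooth manifold and $\mathcal O$ an open set of $C^1$ diffeomorphisms of $\mathcal M$. A vector field *realises* $\mathcal O$ if it has a normally attracting invariant manifold $\mathcal S$ and a $C^1$ embedding of $\mathcal M$ as a hypersurface of $\mathcal S$ such that:

- the hypersurface is transverse to the flow and meets every forward orbit in $\mathcal S$;
- the first return map, read on $\mathcal M$, belongs to $\mathcal O$.

**Theorem 3.5.** Let Assumption 3.3 hold. Let $F$ be a smooth diffeomorphism of a closed manifold $\mathcal M$, and $\mathcal O$ an open $C^1$ neighbourhood of $F$. For every sufficiently large $n$ there are $\rho_i>0$ and $\kappa_i<0$, the latter taking at most three values, with the following properties.

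1. System (3.2) realises $\mathcal O$ on a manifold $\mathcal S\subset(0,\infty)^n$.
2. For a nonempty open set of $(\epsilon_i)$, which includes all those with $c_0\in\mathcal S$, the game has a unique equilibrium and $\operatorname{dist}(c_t,\mathcal S)\to0$.
3. The steady state $\beta$ is positive and linearly stable.

These properties persist under small, independent perturbations of all the agents' parameters.

*Proof.* See Appendix C. ∎

Some condition like Assumption 3.3 is needed.

**Proposition 3.6.** Let the fundamentals be common, with $\theta>0$, $\delta<1$, $R^{(n)}\ge0$ and $\alpha_n\ge-1/2$. For all $\kappa_i<0$, $\rho_i>0$ and $\epsilon_i>0$, the equilibrium exists and $c_t\to\beta$.

*Proof.* Let $a=\alpha_n\in[-1/2,0)$. Since $b_j>0$, we have $\beta_j+a\bar\beta>0$. Averaging gives $\bar\beta>0$. Hence $\beta_j>0$ and $s_j:=1+a\bar\beta/\beta_j\in(0,1)$. Put $\eta_j=\xi_j+a\bar\xi$ and $\eta^\circ=a\bar\eta/(1+a)$. Then (3.3) reads
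$$\tau_j\dot\eta_j=\beta_je^{-\eta^\circ}\Big[s_je^{\eta^\circ}+(1-s_j)\sum_l\frac{p_l\beta_l}{\bar\beta}e^{\eta_l}-e^{\eta_j}\Big].$$
Suppose $\eta_j=\|\eta\|_\infty>0$. Then $\bar\eta>-\|\eta\|_\infty$, and $a/(1+a)\in[-1,0)$ gives $\eta^\circ<\eta_j$. So $\dot\eta_j<0$. In the same way, $\dot\eta_j>0$ if $\eta_j=-\|\eta\|_\infty<0$. Thus $\|\eta\|_\infty$ is a strict Lyapunov function, which gives global existence and convergence. ∎

## 4 The mean field forward game

Consider a continuum of agents with common fundamentals and finitely many types $(\kappa_j,\rho_j,\epsilon_j)$, with shares $p_j$. As in [6], the generic agent is compared with the benchmarks
$$\overline X_t=\exp\mathbb E[\log X_t\mid\mathcal F^B_t],\qquad\overline\Gamma_t=\exp\mathbb E[\log c_t\mid\mathcal F^B_t].$$
An equilibrium assigns to each type a factor $f_j$ and an admissible strategy that is progressive for the filtration of $B$. The conditions of Definition 3.1 must hold against the benchmarks these strategies generate. Deviations may also depend on the agent's own noise, and leave the benchmarks fixed.

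Here $\overline\Gamma=\prod_l(c^l)^{p_l}$ and
$$d\log\overline X=\sum_lp_l\big[(r+\mu\pi^l-\tfrac12\Sigma(\pi^l)^2-c^l)dt+\sigma\pi^ldB\big].$$
The proof of Proposition 3.2 therefore applies with $p$-weighted averages and without the term in $1/(n-1)$. It yields (3.2) and (3.3) with
$$(Ax)_j=x_j+\alpha\sum_lp_lx_l,\qquad b_j=\delta\rho_j+(1-\delta)R,\qquad a=\alpha .$$
Likewise, Proposition 3.6 holds with $(R,\alpha)$ in place of $(R^{(n)},\alpha_n)$.

**Theorem 4.1.** Let Assumption 3.3 hold, and let $F$ and $\mathcal O$ be as in Theorem 3.5. There are finitely many shares $p_j>0$, discount rates $\rho_j>0$ and preferences $\kappa_j<0$, the latter taking at most three values, for which the mean field consumption system has properties 1–3 of Theorem 3.5. These persist under small perturbations of the shares, the types and the fundamentals.

*Proof.* See Appendix C. ∎

**Corollary 4.2 (Single stock).** Let the fundamentals be common, with $\nu=0$, $r\geq0$ and $0<\theta\le1/2$. Consider populations with negative $\kappa$ and positive $\rho$, in the mean field game or in the $n$-player game with $n$ large. If $\delta<1$, the equilibrium always exists and consumption converges. If $\delta>1$, the conclusions of Theorems 3.5 and 4.1 hold.

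*Proof.* Here $R^{(n)}=R=(1-\theta)\big(r+\frac{\delta\mu^2}{2\sigma^2(1+\alpha)}\big)\ge0$. If $\delta<1$, then $\alpha_n\to\alpha>-1/2$ and Proposition 3.6 applies. If $\delta>1$, Assumption 3.3 holds. ∎

## 5 Discussion of the results

### Cycles and chaos

**Corollary 5.1.** Let Assumption 3.3 hold and $k\geq1$. In the mean field game, and in the $n$-player game for large $n$, each of the following occurs on a nonempty open set of parameters.

1. The consumption system has at least $k$ stable limit cycles.
2. It has an attractor of dimension $2k+1$ with a dense orbit and dense periodic orbits, whose return map has topological entropy $k\log\frac{3+\sqrt5}2$.

*Proof.* For the first claim, take for $F$ the identity on $k$ points. For the second, take the product of $k$ copies of $\begin{pmatrix}2&1\\1&1\end{pmatrix}$ on $\mathbb T^{2k}$. By Anosov's structural stability theorem [11], all diffeomorphisms in a $C^1$ neighbourhood of this map are topologically conjugate to it. ∎

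In these games the steady state is also stable. Linearising at $\beta$ does not reveal the other attractors, and the weights $\epsilon_i$ decide which one is reached.

### The question of aggregation

**Corollary 5.2.** Let $\mathcal S$ be given by Theorem 3.5 or 4.1, with common fundamentals. Suppose there are a continuous map $\Pi:\mathcal S\to\mathbb R^D$, a locally Lipschitz vector field $V$ on $\mathbb R^D$ and a function $\Upsilon$ such that
$$\frac d{dt}\Pi(c_t)=V(\Pi(c_t)),\qquad(\bar c_t,\tilde c_t)=\Upsilon(\Pi(c_t))$$
along every orbit in $\mathcal S$. Then $D\ge\dim\mathcal M+1$.

*Proof.* Suppose $\Pi(c_0)=\Pi(c_0')$. The two orbits then have the same averages for all $t\in\mathbb R$. By (3.3), $d_i=\log c^i-\log c'^i$ satisfies $\dot d_i=\kappa_i(c^i-c'^i)$. Since $\mathcal S$ is compact, $d_i\dot d_i\le-\lambda d_i^2$ for some $\lambda>0$. As $d_i$ is bounded on $\mathbb R$, it vanishes. So $\Pi$ is injective, and invariance of domain gives $D\ge\dim\mathcal S$. ∎

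Thus the obstacle to aggregation met in [6] is structural. No fixed number of representative agents, each following an autonomous finite-dimensional system of fixed size, can reproduce the averages in all these games in the above sense.

### Wealth remains predictable

Integrating (3.2) gives
$$\int_0^t(c_s-\beta)\,ds=A^{-1}K^{-1}A(\log c_t-\log c_0),$$
which is bounded along every orbit attracted to $\mathcal S$. The time average of consumption is therefore $\beta$, whatever the $\kappa_i$. Each agent's wealth differs from her wealth under the constant rate $\beta_i$ by a deterministic factor bounded away from zero and infinity.

### The mechanism

In our $n$-player construction, one agent has $|\kappa|$ of order $n$ times that of the others. Her log-consumption moves by an amount of order one, and theirs by $O(1/n)$. The others respond almost linearly and feed her past back to her. Their discount rates set the time scales of this feedback, and their two values of $\kappa$ set its signs. She repeatedly comes close to suspending consumption, and the sizes of these episodes encode the orbit of the return map. The parameters are extreme, and we make no empirical claim about them.

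## 6 Open questions

One value of $\kappa$ gives monotone consumption and three give universality. We do not know whether two suffice.

In the mean field game, our results leave open the range $\delta<1$, $R\geq0$, $\theta(1-\delta)>1/2$. Does consumption always converge there?

The proof gives no useful bound on the number of players or on the spread of the $\kappa_i$ needed for chaos. It would be interesting to find a small example.

## Appendix A. Persistence of attracting manifolds

The first lemma is a version of the persistence theorem of [7, 10, 2]. We include the graph transform proof because we need it under weak regularity assumptions on the limit.

**Lemma A.1.** Let $\Theta$ be a $C^1$ diffeomorphism of a closed $C^1$ submanifold $\mathcal S$ of a Banach space $E$. Let $\Theta_m$ be $C^1$ maps from a neighbourhood of $\mathcal S$ into $E$. Suppose there are bounded operators $\mathsf L_p$ such that
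$$\Theta_m(x_m)\to\Theta(p),\qquad\|D\Theta_m(x_m)-\mathsf L_p\|\to0\qquad\text{whenever }x_m\to p\in\mathcal S .$$
Suppose that $\chi_\perp+\chi_\parallel<0$, where $\chi_\perp$ is computed from $\mathsf L$.

Then, for large $m$, there are embeddings $\iota_m:\mathcal S\to E$, converging in $C^1$ to the inclusion, whose images $\mathcal S_m$ are invariant and normally attracting for $\Theta_m$. Each $\mathcal S_m$ uniformly attracts a fixed neighbourhood of $\mathcal S$. There is a fixed $C^1$ retraction $\mathcal R$ onto $\mathcal S$ with $\mathcal R\iota_m=\mathrm{id}$. Both exponents are upper semicontinuous as $m\to\infty$.

*Proof.* The hypothesis implies that $\mathsf L_p$ is continuous in $p$ and extends $D\Theta(p)$. It also passes to iterates, with products $\mathsf L^k_p$.

By compactness, finitely many linear functionals embed $\mathcal S$ in a Euclidean space, where its image is a $C^1$ neighbourhood retract. This gives $\mathcal R$. The projection $\mathsf P_p=I-D\mathcal R(p)$ has kernel $T_p\mathcal S$. We may therefore fix $k$ with
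$$\sup_p\|\mathsf P_{\Theta^kp}\mathsf L^k_p\|\le\frac1{16C_0},\qquad C_0=\max(1,\sup\|D\Theta^{-k}\|).$$
For $p\in\mathcal S$ and small $w\in E$, set
$$\mathsf f(p,w)=\mathcal R\Theta_m^k(p+w),\qquad \mathsf g(p,w)=\Theta_m^k(p+w)-\mathsf f(p,w).$$
As $m\to\infty$ and $w\to0$, we have $(\mathsf f,\mathsf f_p,\mathsf g,\mathsf g_p)\to(\Theta^k,D\Theta^k,0,0)$ uniformly in $p$. Fix $\varrho_0$ and $C$ so that $\|\mathsf g_w\|\le1/(8C_0)$ and $\|\mathsf f_w\|\le C$ for $\|w\|\le\varrho_0$ and large $m$.

Take $\ell$ small, then $\varrho\le\varrho_0$ small, then $m$ large. Then $\mathsf g(p,\cdot)$ preserves the balls of radii $\varrho$ and $\varrho_0$. Consider $C^1$ maps $s:\mathcal S\to E$ with $\|s\|\le\varrho$ and $\|Ds\|\le\ell$. For each of them, $\mathsf f_s=\mathsf f(\cdot,s(\cdot))$ is a diffeomorphism with $\|D\mathsf f_s^{-1}\|\le2C_0$. Hence $\mathcal Gs=\mathsf g(\cdot,s(\cdot))\circ\mathsf f_s^{-1}$ lies in the same class. Differentiating along the segment from $s(p)$ to $w$ gives, for $\|w\|\le\varrho_0$,
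$$\|\mathsf g(p,w)-\mathcal Gs(\mathsf f(p,w))\|\le\Big(\frac1{8C_0}+C\ell\Big)\|w-s(p)\|\le\frac{\|w-s(p)\|}{4C_0}.\tag{A.1}$$
So $\mathcal G$ contracts the supremum norm, and $s_j=\mathcal G^j0$ converges uniformly to some $s_*$.

The derivative of $\mathcal Gs$ at $\mathsf f_s(p)$ is $(\mathsf g_p+\mathsf g_wDs)(\mathsf f_p+\mathsf f_wDs)^{-1}$. By the same bounds, this expression is $\frac12$-Lipschitz in $Ds$. Its coefficients are continuous near the compact graph of $s_*$. Identify nearby tangent spaces by $D\mathcal R$. The upper limit of $\|Ds_j(p)-Ds_{j'}(p')\|$, as $j,j'\to\infty$ and $\|p-p'\|\to0$, is then at most half of itself, so it is zero. Thus $s_*$ is $C^1$.

Put $\iota_m=\mathrm{id}+s_*$. Since $\ell$ and $\varrho$ can be arbitrarily small, $\iota_m$ converges in $C^1$ to the inclusion. The identity $\Theta_m^k\iota_m=\iota_m\mathsf f_{s_*}$ gives invariance under $\Theta_m^k$ and $\mathcal R\iota_m=\mathrm{id}$. Uniform attraction follows from (A.1). The compact set $\Theta_m(\mathcal S_m)$ is $\Theta_m^k$-invariant and lies in the attracted neighbourhood, so it is contained in $\mathcal S_m$. Finally, the exponents are infima of quantities that converge as $m\to\infty$, so they are upper semicontinuous. ∎

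Fix $\mathcal O$ and $\Lambda>0$. A vector field on a Euclidean space has *property (P)* if it realises $\mathcal O$ with $\chi_\parallel<\Lambda$ and the origin is a linearly stable rest point.

**Lemma A.2.**

(a) Realisation of $\mathcal O$ is stable under perturbations that are small in $C^1_{\rm loc}$. So is (P), if the origin remains a rest point.

(b) Consider a smooth system $\dot x=\mathsf f(x,v)$, $\vartheta\dot v=\mathsf g(x,v)$ with $v\in\mathbb R$. Let $v_0$ be smooth, with $v_0(0)=0$, $\mathsf g(x,v_0(x))=0$ and $\mathsf g_v(x,v_0(x))<0$. If $\dot x=\mathsf f(x,v_0(x))$ has (P), so does the full system for small $\vartheta>0$.

*Proof.* (a) Let $\Phi^m$ be perturbed flows converging to $\Phi$, and apply Lemma A.1 to the time-one maps. For small $t$, the compact set $\Phi^m_t\mathcal S_m$ is $\Phi^m_1$-invariant and close to $\mathcal S_m$, hence contained in it. So $\mathcal S_m$ is flow-invariant. The flows $\mathcal R\Phi^m_t\iota_m$ converge to $\Phi_t|_{\mathcal S}$ in $C^1$, jointly in $(t,p)$ on compact time intervals. By the implicit function theorem, the return maps converge in $C^1$. Linear stability is an open condition.

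(b) Over any ball, Fenichel's theorem [8] gives a locally invariant $C^2$ graph $v=v_\vartheta(x)$, with $v_\vartheta\to v_0$ in $C^2$ as $\vartheta\to0$. Apply (a) on this graph. Transversally to it, the linearised rate is $\mathsf g_v/\vartheta-Dv_\vartheta\,\mathsf f_v$, which tends to $-\infty$ uniformly. So the manifold is normally attracting in the full space. At the origin, one eigenvalue tends to $-\infty$ and the others converge to those of the reduced system. ∎

## Appendix B. A universal renewal equation

**Proposition B.1.** Given $F$ and $\mathcal O$, there are $\Lambda>0$, $\omega_0>0$, rates $\omega_1,\dots,\omega_N>\Lambda$ and nonzero reals $g_1,\dots,g_N$ with $\sum g_l=1$ such that
$$\dot\eta_j=\xi-\omega_j\eta_j\quad(1\le j\le N),\qquad 0=\omega_0(1-e^\xi)-\sum_lg_l(\xi-\omega_l\eta_l)\tag{B.1}$$
has property (P). The second equation determines $\xi$ as a smooth function of $\eta$.

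*Proof.* We first construct solutions of
$$x=I^+,\qquad I=h*x-1,\qquad\text{where }h\in C_c^\infty((0,\infty)),\quad\textstyle\int h=1 .\tag{B.2}$$

*Step 1. Pulses.* For $(Y,u)\in\mathbb C\times\mathbb R$, let
$$P_{Y,u}(s)=\operatorname{Re}(\bar Ye^{\mathrm is})+u-1,\qquad |s|\le\pi .$$
Let $\mathcal D$ be the open set of $(Y,u)$ for which $P_{Y,u}(0)>0$ and $P_{Y,u}<0$ on $\frac12\le|s|\le\pi$. For these parameters we call $P^+_{Y,u}$ a *pulse*. Its moments
$$Z(Y,u)=\int P^+_{Y,u}(s)e^{\mathrm is}ds,\qquad M(Y,u)=\int P^+_{Y,u}(s)\,ds$$
are smooth on $\mathcal D$. We have $\arg Z=\arg Y$ and $\partial_uM>0$. Both $|Z|$ and the mass $M$ depend only on $(|Y|,u)$.

Fix $y_*\in(1,1/\cos\frac12)$. Put $\Psi(u)=M(y_*,u)$ on an open interval $\mathcal I\ni0$ with $\{y_*\}\times\mathcal I\subset\mathcal D$. Since $\Psi'(u)=2\arccos((1-u)/y_*)$, the function $\Psi$ is increasing and is not a polynomial.

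*Step 2. Approximating $F$ by a network.* Embed $\mathcal M$ in $\Psi(\mathcal I)^d$ for some $d$. Let $\mathsf r$ be a smooth retraction onto $\mathcal M$, defined near a compact neighbourhood $\mathcal K$ of $\mathcal M$.

Consider the functions $z\mapsto\Psi(\hat b+w\cdot z)$ with $\hat b+w\cdot\mathcal K\subset\mathcal I$. Their closed span in $C^1(\mathcal K)$ contains their $w$-derivatives at $w=0$, namely $\Psi^{(|k|)}(\hat b)z^k$ for all multi-indices $k$. It therefore contains all polynomials. This is the standard density argument for neural networks [17]. Approximating the components of $\Psi^{-1}\circ F\circ\mathsf r$, we see that $F\circ\mathsf r$ is a $C^1(\mathcal K)$ limit of maps
$$G_i(z)=\Psi\Big(\sum_lw_{il}\,\Psi\Big(\hat b_l+\sum_jw_{lj}z_j\Big)\Big),\tag{B.3}$$
with all arguments in $\mathcal I$. For $F\circ\mathsf r$ we have $\chi_\perp=-\infty$ on $\mathcal M$. By Lemma A.1, some such $G$ has a normally attracting manifold $\mathcal M'$ on which it is $C^1$-conjugate to a member of $\mathcal O$. Fix this $G$, and $\chi>0$ with
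$$\chi_\parallel(G)<\chi<-\chi_\perp(G).$$

*Step 3. Adding a clock.* Units $1,\dots,q$ emit one pulse each per round, in this order. Unit $1$ is a pacemaker, and units $2,3$ regulate it. The next $d$ *state* units carry the coordinates of $z$. The remaining *hidden* units correspond to the indices $l$ in (B.3). Unit $i$ emits the pulse with parameters
$$Y_i=\sum_{j\ne i}v_{ij}Z_j,\qquad u_i=\sum_{j\ne i}w_{ij}M_j,\tag{B.4}$$
where $(Z_j,M_j)$ are the moments of the latest pulse of unit $j$.

Let $\mathsf z(y)=Z(y,0)$ for $1<y<1/\cos\frac12$. This positive function tends to $0$ as $y\downarrow1$, so it is not a multiple of a power. Choose $y_2,y_3$ at which $y\mathsf z'(y)/\mathsf z(y)$ takes different values. We can then solve
$$\sum_{j=2,3}v_{1j}\mathsf z(y_j)=y_*,\qquad\sum_{j=2,3}v_{1j}y_j\mathsf z'(y_j)=0$$
for real $v_{12},v_{13}$. Put $y_i=y_*$ for $i\geq4$, and $v_{i1}=y_i/\mathsf z(y_*)$ for $i\geq2$. Take the weights $w_{il},w_{lj}$ from (B.3), and $w_{l1}=\hat b_l/\Psi(0)$ for hidden $l$. All other weights are zero.

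A round is determined by the pacemaker input $Y_1=ye^{\mathrm i\varphi}$ and the vector $z$ of masses of the state units. Near $\{0\}\times\{y_*\}\times\mathcal M'$, the next round is given by a smooth map
$$H(\varphi,y,z)=(\varphi,C(y),\widehat G(y,z)),\qquad C(y)=\sum_{j=2,3}v_{1j}\,\mathsf z\Big(\frac{y_j\mathsf z(y)}{\mathsf z(y_*)}\Big).$$
Our choices give
$$C(y_*)=y_*,\qquad C'(y_*)=0,\qquad\widehat G(y_*,\cdot)=G .\tag{B.5}$$

*Step 4. Encoding the network in one kernel.* For $S\geq40$, let $t_i=10^iS$ and $T=10^{q+1}S$. In round $k$, the pulse of unit $i$ is placed at the *slot* $t_i+kT$. For $i\ne j$, let $L_{ij}\in(0,T)$ be congruent to $t_i-t_j$ modulo $T$. We use two facts.

- The lags $L_{ij}$ are distinct.
- If $t\in S\mathbb Z$ is not a slot, there is a slot $t'\in(t-T,t)$ such that $t-t'$ is none of the $L_{ij}$.

Indeed, an integer relation $\sum_{i=1}^q n_i10^i\equiv0\pmod{10^{q+1}}$ with $\sum|n_i|\le6$ is trivial. This gives the first fact. If the second failed, then $t\equiv t_1+t_i-t_j$ for some $j\notin\{1,i\}$. For $l\notin\{1,i\}$ there is no cancellation in $t_1+t_i-t_j-t_l$. So $t-t_l$ is not congruent to any $t_{i'}-t_{j'}$, a contradiction.

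Define $h\in C_c^\infty((0,T))$ as the sum of three kinds of smooth terms.

- **(K1)** For each $i\ne j$, a term $h_{ij}(\cdot-L_{ij})$ with $h_{ij}$ supported in $[-4,4]$. We require $h_{ij}(s)\le v_{ij}\cos s+w_{ij}$ for $|s|\le3$, with equality for $|s|\le1$, and $h_{ij}(s)\le0$ for $|s|\ge2$.
- **(K2)** At each other point of $S\mathbb Z\cap(0,T)$, a translate of a fixed nonpositive function supported in $[-6,6]$ and equal to $-D_0$ on $[-5,5]$.
- **(K3)** A bump supported in $[S/4,3S/4]$ that makes $\int h=1$.

The total integral of (K1) and (K2) does not depend on $S$. So (K3) can be taken of height $O(1/S)$.

For $z\in\mathcal M'$, let $x^z$ be the pulse train whose round $k\in\mathbb Z$ is $(0,y_*,G^kz)$. Its pulse parameters lie in a compact subset of $\mathcal D$. We claim that, for $D_0$ large and then $S$ large, $I=h*x^z-1$ equals the prescribed function $P_{Y_i,u_i}$ within distance $\frac12$ of each slot, and is negative elsewhere.

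Consider a time $t+s$ with $t\in S\mathbb Z$ and $|s|\le S/2$. If $|s|\ge7$, only (K3) contributes, and $I=-1+O(1/S)$. If $|s|\le7$, only (K1) and (K2) contribute, from the slots in $(t-T,t)$. There are two cases.

- *$t$ is a slot of unit $i$.* The lags that occur are exactly the $L_{ij}$, $j\ne i$. By (K1) and (B.4), $I=P_{Y_i,u_i}(s)$ for $|s|\le\frac12$. For $\frac12\le|s|\le\frac52$ we get $I\le P_{Y_i,u_i}(s)<0$. For $|s|\geq\frac52$ we get $I\le-1$.
- *$t$ is not a slot.* For $|s|\geq\frac92$ no term is positive. For $|s|\le\frac92$, the second fact supplies a contribution at most $-D_0\min M$. This outweighs all the (K1) terms once $D_0$ is large.

The claim follows. So $x^z$ solves (B.2), and $I$ has only isolated zeros.

*Step 5. Normal attraction.* Fix $\Lambda>\chi/T$. Let $E$ be the Banach space of continuous $J:[0,\infty)\to\mathbb R$ with $\|J\|=\sup_se^{\Lambda s}|J(s)|<\infty$. We use the semiflow on forcing functions of [15]:
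$$\begin{aligned}I(t)&=J(t)-1+\int_0^th(t-t')\psi(I(t'))\,dt',\\ \Phi_tJ&=J(t+\cdot)+\int_0^th(t+\cdot-t')\psi(I(t'))\,dt',\end{aligned}\tag{B.6}$$
with $\psi(I)=I^+$. Put $\mathcal J(z,t)=\int_{-\infty}^th(t+\cdot-t')x^z(t')dt'$. This function is supported in $[0,T]$, and
$$\Phi_s\mathcal J(z,t)=\mathcal J(z,t+s),\qquad\mathcal J(z,t+T)=\mathcal J(Gz,t).$$
The map $z\mapsto x^z$ is $C^1$ into $L^1_{\rm loc}$, and $x^z(t)$ is jointly continuous. Hence $\mathcal J$ is a $C^1$ map from the mapping torus of $G|_{\mathcal M'}$ into $E$.

This map is injective. Indeed, $\mathcal J(z,t)$ determines all future pulses. Their spacings determine $t$ modulo $T$, and their masses determine $z$. Call the image $\mathcal S$.

Let $p=\mathcal J(z,t_0)$ with $t_0\in[0,T]$. Define $\mathsf L^t_p$ by linearising (B.6) with $\psi'(I)=1_{\{I>0\}}$. A variation $\Delta J$ produces variations $\Delta I$ and $\Delta x=1_{\{I>0\}}\Delta I$. The latter is supported on the pulses. Let $\Delta Z_j,\Delta M_j$ be its moments, and define $\Delta Y_i,\Delta u_i$ from them by (B.4). By (K1), on a pulse of round $k\geq3$,
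$$\Delta I=\operatorname{Re}(\overline{\Delta Y_i}\,e^{\mathrm is})+\Delta u_i+O(e^{-\Lambda kT}\|\Delta J\|).$$
The error is just the forcing term $\Delta J$. Integrating over the pulses shows that the variation $\Delta_k=(\Delta\varphi,\Delta y,\Delta z)$ of round $k$ satisfies
$$\Delta_{k+1}=DH\,\Delta_k+O(e^{-\Lambda kT}\|\Delta J\|),\tag{B.7}$$
$$\sup_{\text{round }k}|\Delta x|=O\big(|\Delta_k|+e^{-\Lambda kT}\|\Delta J\|\big).\tag{B.8}$$
All constants are uniform in $p$.

The tangent variation $D\mathcal J(z',t')$ is supported in $[0,T]$, so it produces no error terms for $k\geq3$. It gives $\Delta_k=(-t',0,DG^kz')$. Thus $\mathcal J$ is an immersion, hence an embedding, and tangent variations fill the space
$$V_k=\mathbb R\times\{0\}\times T_{G^kz}\mathcal M'.$$
By (B.5), the exponent of $DH$ modulo these spaces is at most $\chi_\perp(G)<-\chi$. Since $\Lambda T>\chi$, summing (B.7) gives
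$$\operatorname{dist}(\Delta_k,V_k)=O(e^{-\chi k}\|\Delta J\|).$$

Given $k\ge3$, subtract a tangent variation so that $\Delta_k$ itself obeys this bound. This leaves the error terms unchanged. By (B.7) and (B.8), $\Delta x$ then obeys the same bound in rounds $k$ and $k+1$. The varied state at time $t_0+(k+1)T$ depends only on these rounds and on the tail of $\Delta J$. Therefore
$$\operatorname{dist}\big(\mathsf L_p^{(k+1)T}\Delta J,\,T\mathcal S\big)=O(e^{-\chi k}\|\Delta J\|).$$
For $\Phi_T$ on $\mathcal S$ we conclude that $\chi_\perp\le-\chi$, while $\chi_\parallel=\chi_\parallel(G)<\chi<\Lambda T$.

*Step 6. Passing to a smooth finite-dimensional system.* Approximate $e^{2\Lambda s}h'(s)$ uniformly by polynomials in $e^{-s}$. Multiply back by $e^{-2\Lambda s}$, integrate from $+\infty$, and normalise the integral to one. This gives kernels
$$h_m(s)=\sum_{j=1}^Ng_j\omega_je^{-\omega_js},\qquad\sum_jg_j=1,$$
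with $h_m\to h$ and $h_m'\to h'$ in $E$. The $\omega_j>\Lambda$ are distinct and the $g_j$ are nonzero. They and $N$ depend on $m$.

Let $\psi_m$ be the inverse of $x\mapsto x-e^{-mx}$. Then $\psi_m(I)\to I^+$ locally uniformly, and
$$\psi_m'(I)=\frac1{1+me^{-m\psi_m(I)}}=\frac1{1+m(\psi_m(I)-I)}\in(0,1).$$
So $\psi_m'\to1_{(0,\infty)}$ locally uniformly away from $0$.

Let $\Phi^m$ be the semiflow (B.6) for $(h_m,\psi_m)$. Each $\Phi^m_t$ is $C^1$ on $E$. If $J_m\to p\in\mathcal S$, Gronwall's inequality gives $I_m\to I$ locally uniformly. Since $I$ has isolated zeros, $\psi'_m(I_m)\to1_{\{I>0\}}$ boundedly and in $L^1_{\rm loc}$. A second use of Gronwall's inequality gives
$$\Phi^m_tJ_m\to\Phi_tp,\qquad\|D\Phi^m_t(J_m)-\mathsf L^t_p\|\to0,\tag{B.9}$$
uniformly for bounded $t$. Lemma A.1 now yields normally attracting manifolds $\mathcal S_m=\iota_m\mathcal S$ for $\Phi^m_T$.

Let $E_m=\operatorname{span}\{e^{-\omega_js}\}$. Since $\Phi^m_tJ-J(t+\cdot)\in E_m$, the distance to $E_m$ contracts by the factor $e^{-\Lambda t}$. Hence $\mathcal S_m\subset E_m$. In the coordinates $J=\sum_jg_j\omega_j\hat\eta_je^{-\omega_js}$, the semiflow on $E_m$ is
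$$\dot{\hat\eta}_j=x-\omega_j\hat\eta_j,\qquad x=\psi_m\Big(\sum_lg_l\omega_l\hat\eta_l-1\Big).\tag{B.10}$$
As in Lemma A.2(a), $\mathcal S_m$ is invariant under this flow.

To compare return maps we also need the time derivatives to converge. At a point of $\mathcal S_m$ whose complete orbit has output $x$, the velocity is
$$h_m\,x(0)+\int_{-\infty}^0h_m'(\cdot-t')x(t')\,dt'.$$
The same formula holds on $\mathcal S$ with $h$. The outputs are bounded uniformly in $m$. They converge locally uniformly on $\mathbb R$, by (B.9) and the convergence of the diffeomorphisms $\mathcal R\Phi^m_T\iota_m$ and their inverses. So the velocities converge uniformly.

Together with (B.9), this shows that $\mathcal R\Phi^m_t\iota_m\to\Phi_t$ in $C^1([0,2T]\times\mathcal S)$. The return maps to $\mathcal J(\mathcal M',0)$ therefore converge in $C^1$ to $G|_{\mathcal M'}$. Thus (B.10) realises $\mathcal O$ with $\chi_\parallel<\Lambda$ for large $m$.

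Finally, $\psi_m(-1)=0$ and $\psi_m'(-1)=1/(1+m)$. So the origin is a rest point, and an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\geq0$ would satisfy $\int_0^\infty e^{-\lambda s}h_m(s)ds=1+m$. This is impossible for large $m$, because $\|h_m\|_{L^1}$ is bounded. The substitution $\xi=-mx$, $\eta=-m\hat\eta$, $\omega_0=m$ turns (B.10) into (B.1). ∎

## Appendix C. Proof of Theorems 3.5 and 4.1

Take $\Lambda,\omega_j,g_j$ from Proposition B.1. We pass from (B.1) to (3.3) by four perturbations, fixing each parameter before choosing the next. Recall that $\alpha>-1$ and $\alpha\neq0$.

*Step 1. Relaxing the constraint.* Replace the left side of the second equation of (B.1) by $\vartheta_1\dot\xi$. The $\xi$-derivative of the right side is $-\omega_0e^\xi-1<0$. By Lemma A.2(b), we can fix $\vartheta_1>0$ so that (P) holds. With $v_j=\xi-\omega_j\eta_j$ and $d_0=\vartheta_1+\sum_lg_l/\omega_l$, the system is
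$$d_0\dot\xi-\sum_l\frac{g_l}{\omega_l}\dot v_l=\omega_0(1-e^\xi),\qquad\dot v_j-\dot\xi=-\omega_jv_j .\tag{C.1}$$

*Step 2. Choosing the types.* Solving (3.3) for $\phi$ gives
$$\tau_j\dot\xi_j+a\sum_lp_l(\tau_j-\lambda_l)\dot\xi_l=\beta_j(1-e^{\xi_j}),\qquad\lambda_l=\frac{\tau_l+a\bar\tau}{1+a},\tag{C.2}$$
where $\bar\tau=\sum_lp_l\tau_l$. The matrix on the left is similar to $\operatorname{diag}(\tau_j)$.

We use types $0,1,\dots,N,*$. Define
$$\lambda^\circ=\frac\alpha{1+\alpha},\qquad \Xi(\tau)=\frac{\alpha^2(\tau+\alpha)(\tau-\lambda^\circ)}{(1+\alpha)\tau}.$$
Then $\Xi(1)>0$, and $\Xi(\tau_-)<0$ for some small $\tau_->0$. For $1\le j\le N$, choose $\tau_j\in\{1,\tau_-\}$ and $\hat p_j>0$ with
$$\hat p_j\,\Xi(\tau_j)=-g_j/\omega_j .$$
Put $\beta_j=\tau_j\omega_j$ and $p_j=\vartheta_2\hat p_j$, with $\vartheta_2>0$ small. Type $*$ has $\tau_*=1$, a rate $\beta_*$ to be chosen, and all the remaining mass. Type $0$ has a small share $p_0$ and
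$$\tau_0=p_0\hat\tau,\qquad\beta_0=p_0\vartheta_2\omega_0,\qquad\hat\tau=\alpha\lambda_0+\vartheta_2d_0 .$$
From here on, $p_l$ and $\lambda_l$ denote their limits as $p_0\to0$ and $a\to\alpha$, except for $p_0$ itself. In particular $\lambda_0=\alpha\bar\tau/(1+\alpha)$. As $\vartheta_2\to0$ we have $\hat\tau\to\alpha^2/(1+\alpha)$, so $\hat\tau>0$ for small $\vartheta_2$.

Write $\xi_0=\xi$ and $\xi_j=p_0\zeta_j$ for $j\ne0$, and divide all equations in (C.2) by $p_0$. As $p_0\to0$ and $a\to\alpha$, the system converges to
$$\begin{aligned}\vartheta_2d_0\dot\xi-\alpha\sum_{l\ne0}p_l\lambda_l\dot\zeta_l&=\vartheta_2\omega_0(1-e^\xi),\\ \tau_j\dot\zeta_j+\alpha(\tau_j-\lambda_0)\dot\xi+\alpha\sum_{l\ne0}p_l(\tau_j-\lambda_l)\dot\zeta_l&=-\beta_j\zeta_j\qquad(j\ne0).\end{aligned}\tag{C.3}$$
The rescaled coefficient matrices all have determinant $\hat\tau\prod_{j\ne0}\tau_j>0$. So does their limit $\mathsf N$. Hence the vector fields converge in $C^1_{\rm loc}$.

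*Step 3. The limit $\vartheta_2\to0$.* Delete from (C.3) the equation and the variable with index $*$. Call the result (C.3′), and its coefficient matrix $\mathsf N'$. Divide its first equation by $\vartheta_2$ and let $\vartheta_2\to0$. The limit is
$$d_0\dot\xi-\alpha\sum_{l=1}^N\hat p_l\frac{\tau_l+\alpha}{1+\alpha}\dot\zeta_l=\omega_0(1-e^\xi),\qquad\tau_j\dot\zeta_j+\alpha(\tau_j-\lambda^\circ)\dot\xi=-\tau_j\omega_j\zeta_j .$$
Its coefficient matrix has determinant
$$\Big(d_0+\sum_l\hat p_l\Xi(\tau_l)\Big)\prod_{j=1}^N\tau_j=\vartheta_1\prod_{j=1}^N\tau_j>0 .$$
The invertible substitution $\zeta_j=-\alpha(\tau_j-\lambda^\circ)v_j/\tau_j$ turns it into (C.1). By Lemma A.2(a), we can fix $\vartheta_2>0$ so that (C.3′) has (P), $\det\mathsf N'>0$, $\hat\tau>0$ and $p_*>0$.

*Step 4. The limit $\beta_*\to\infty$.* Write (C.3′) as $\mathsf N'\dot x=\mathsf f(x)$, with $x=(\xi,\zeta_1,\dots,\zeta_N)$. With $v=\beta_*\zeta_*$, system (C.3) is
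$$(\dot x,\ \beta_*^{-1}\dot v)=\mathsf N^{-1}(\mathsf f(x),-v).$$
The $v$-derivative of the last component is $-\det\mathsf N'/\det\mathsf N<0$. Where that component vanishes, $\mathsf N'\dot x=\mathsf f(x)$. By Lemma A.2(b), we can fix $\beta_*>\Lambda$ so that (C.3) has (P).

*Step 5. The two games.* In the mean field game, take $a=\alpha$ and $p_0$ small. By Step 2 and Lemma A.2(a), system (3.3) has (P).

In the $n$-player game, give type $0$ one agent, type $j$ exactly $\lfloor np_j\rfloor$ agents for $1\le j\le N$, and type $*$ the rest. Now $p_0=1/n$ and $a=\alpha_n\to\alpha$, so the limit is again (C.3). For all large $n$, (P) therefore holds on the invariant subspace where agents of the same type have equal $\xi$. On the resulting manifolds, the $\zeta_j$ are bounded uniformly in $n$.

It remains to check the directions transverse to this subspace. For two agents $i,i'$ of a type $j\ne0$,
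$$\frac d{dt}(\xi_i-\xi_{i'})=-\frac{\beta_j}{\tau_j}(e^{\xi_i}-e^{\xi_{i'}}).$$
The transverse linearisation is diagonal, with rates $-(\beta_j/\tau_j)e^{\zeta_j/n}$. Since $\beta_j/\tau_j>\Lambda$, these are below $-\Lambda$ for large $n$, both on the manifold and at the origin. As $\chi_\parallel<\Lambda$, the manifold is normally attracting in $\mathbb R^n$. So the full system has (P).

*Step 6. Recovering the preferences.* Multiplying all $\tau_j$ and $\beta_j$ by a constant $L>0$ leaves (3.3) unchanged. Set
$$\kappa_i=-\frac1{L\tau_i},\qquad\rho_i=\frac{L(A\beta)_i+(\delta-1)R^{(n)}}\delta,$$
with $R$ in place of $R^{(n)}$ in the mean field game. These preferences have steady state $L\beta$, and the $\kappa_i$ take at most three values.

If $\delta>1$, then $\alpha>0$ and $A\beta$ is positive, so all $\rho_i$ are positive for large $L$. If $\delta<1$ and $R<0$, then $R^{(n)}\le R<0$, so all $\rho_i$ are positive for small $L$. This proves properties 1 and 3.

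By (3.2), the map $\epsilon\mapsto c_0$ is a diffeomorphism of the positive orthant. Solutions starting in the open basin of $\mathcal S$ are global. Proposition 3.2 and its mean field version then give property 2.

Finally, the hypotheses of Proposition 3.2 are open conditions, and the vector field (3.2) depends continuously on all parameters in $C^1_{\rm loc}$. Persistence follows from Lemma A.2(a) and the continuity of $\beta$ and of the linearisation there. ∎
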